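# The Shortest Window for the Moving-Average Regions of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperlein and Wirth determined the region $\mathsf M_m$ which has to contain the spectrum of a matrix for moving-average iteration with window width $m$ to be stable. We ask how far the window can be shortened, without losing any point of $\mathsf M_m$, if the weights may be unequal and depend on time. No width below $\sqrt m$ suffices, even with complex weights summing to one. Conversely, for an absolute constant $C_*$, periodic nonnegative weights suffice at every width of at least $\sqrt{m+C_*}$. For nonnegative weights the least width is always $\lceil\sqrt m\rceil$ or $\lceil\sqrt m\rceil+1$, and it is the former for a set of $m$ of density one. We also characterize the least width, up to one unit, for every domain containing the origin. Finally, we compute the supremum of the real stability intervals for each width $w\ge2$. Its length is asymptotically more than $5.6$ times the known optimum for constant weights.

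## 1 Introduction

Averaging over past iterates is a standard remedy for a fixed-point iteration that fails to converge. For a matrix $A\in\mathbb C^{d\times d}$, the general scheme of Mann [Man53] reads

$$y_{k+1}=A\sum_{\ell=0}^k\pi^k_\ell\,y_\ell,\qquad \pi^k_\ell\ge0,\quad\sum_{\ell=0}^k\pi^k_\ell=1.\tag{M}$$

As in [EW26], we call $\pi$ a *Mann-weight sequence*. The matrix $A$ is *stable* if every sequence satisfying (M) from some index on tends to zero. An important special case is moving-average iteration,

$$y_{k+1}=A\Big(\frac1m\sum_{\ell=0}^{m-1}y_{k-\ell}\Big).\tag{A}$$

Epperlein and Wirth [EW26] proved that $A$ is stable for (A) exactly when its spectrum lies in an explicit convex set $\mathsf M_m$, the *moving-average region of stability* (MARS). They also asked which stability sets other Mann iterations can have [EW26, Question 12.2].

We study a quantitative form of this question. Say that $\pi$ has *window width* $w$ if $\pi^k_\ell=0$ for $\ell\le k-w$. Say that $\pi$ *covers* $E\subseteq\mathbb C$ if every square matrix with spectrum in $E$ is stable. Let $W(E)$ be the least window width of a Mann-weight sequence covering $E$. This number measures how far back the weights reach, and not the storage needed by an implementation.

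The result of [EW26] gives $W(\mathsf M_m)\le m$. Our main result is

$$\lceil\sqrt m\,\rceil\ \le\ W(\mathsf M_m)\ \le\ \min\Big\{\lceil\sqrt m\,\rceil+1,\ \big\lceil\sqrt{m+C_*}\,\big\rceil\Big\}$$

with an absolute constant $C_*$ (Theorems 5.3 and 6.2). So a window of width $w$ can cover $\mathsf M_m$ for $m\le w^2-C_*$, and it cannot for $m>w^2$. The lower bound remains true for complex weights with row sums one. The constant $C_*$ cannot be dropped, since $W(\mathsf M_4)=3$.

The square root comes from the shape of MARS. The boundary of $\mathsf M_m$ carries two harmonic measures, seen from $0$ and from $\infty$, and both turn out to be explicit. The ratio of their densities is largest at the point $1$, where it equals $\sqrt m$. More generally, Theorem 4.4 determines $W(G)$ up to one unit, in terms of subharmonic functions, for every domain $G$ containing $0$.

The same method settles how far the real interval $(-w,1)$ of the uniform average of width $w\ge2$ can be extended. By Theorem 7.1, width $w$ can cover $[-R,1)$ if $R<R_w$ and cannot if $R>R_w$, where

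$$R_w=\min_{\tau>0}\frac{\cosh^2(w\tau)}{\sinh^2\tau}\sim 2.2767\ldots\,w^2 .$$

The closest earlier results that we know of concern weights which do not depend on time. They come from delayed feedback control. For constant real weights the threshold corresponding to $R_w$ is $\cot^2\frac{\pi}{2(w+1)}\sim0.405\ldots w^2$, see [DK13] and [DHK+20, Theorems 1 and 2]. Since $(-m,1)\subseteq\mathsf M_m$, constant weights need $w>\frac\pi2\sqrt m-1$ to cover $\mathsf M_m$. Thus for large $m$ our upper bound can only be reached by varying the weights.

Square-root gains from cyclic parameters are familiar from Chebyshev iteration [You53]. Comparing stability regions through the maximum principle goes back at least to Jeltsch and Nevanlinna [JN81]. The iterates of (M) with a bounded window are *incomplete polynomials* in the sense of Lorentz [Lor77], and the extremal function in Section 7 is the classical one from that theory [KL79]. Positivity of a difference of harmonic measures appears as a criterion for weighted approximation in work of Pritsker and Varga [PV97]. To keep the weights nonnegative we use a theorem of Bergweiler and Eremenko [BE15], which rests on work of De Angelis [DeA03].

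After fixing notation in Section 2, we attach a subharmonic function to a Mann iteration in Section 3 and reverse this step in Section 4. Section 5 computes the harmonic measures of MARS and finds $W(\mathsf M_m)$ up to one unit. Section 6 removes this unit for almost all $m$. Real intervals are treated in Section 7, and Section 8 lists what remains open. Four estimates are deferred to Appendix A.

## 2 Notation

We write $\sigma(A)$ for the spectrum of $A$ and $B_r(z)$ for the open disc of radius $r$ about $z$. *Symmetric* means invariant under complex conjugation. Let $\mathcal P$ be the set of polynomials with nonnegative coefficients and value $1$ at $1$, and let

$$\Sigma=\{\zeta\ne0\mid\operatorname{Re}\zeta\le-|\zeta|/2\}.$$

A weight sequence is *periodic* if the weight $\pi^k_{k-j}$ of each lag $j$ is periodic in $k$.

A *potential* is a subharmonic function $U$ on $\mathbb C$ with $U(1)=0$ and $U(z)\le O(\log|z|)$ at infinity. It is determined by its Riesz measure $\Delta U/2\pi$, whose total mass we call the *mass* of $U$. If the Riesz measure $\nu$ has compact support, then $U$ equals

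$$U_\nu(z)=\int\log\Big|\frac{z-\zeta}{1-\zeta}\Big|\,d\nu(\zeta).$$

A potential is of *positive type* if $U(\bar z)=U(z)\le U(|z|)$ for all $z$. For $t\ge1$, a *$t$-profile* is a potential $u$ with

$$u(z)\le\max\{\log|z|,\,t\log|z|\}+O(1).$$

Equivalently, $u-\log|z|$ extends to a potential of mass at most $t-1$.

We use standard potential theory from [Ran95], as well as Hartogs' lemma [Hör94, Theorem 3.2.13]: if subharmonic functions $v_j$ converge in $L^1_{\rm loc}$ to a subharmonic function $v$, then $\limsup_j\max_Kv_j\le\max_Kv$ for every compact set $K$.

The following facts are from [EW26, Theorem 7.4, Corollary 8.2, Proposition 8.6, Lemma 9.1]. The open set $\mathsf M_m$ is symmetric and meets $\mathbb R$ in $(-m,1)$. For $\operatorname{Im}z>0$,

$$z\in\mathsf M_m\iff\Theta(z):=(m+1)\arg(z+m)-\arg z<0,\tag{1}$$

with arguments in $(0,\pi)$. Moreover, $\mathsf M_m$ lies in the closed disc with diameter $[-m,1]$ and in the strip $|\operatorname{Im}z|<\pi$.

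## 3 Growth Profiles of Mann Iterations

A short window forces the iterates to vanish to high order at $A=0$. All our lower bounds start from this observation.

**Lemma 3.1 (From weights to profiles).** *Let $\pi$ have complex entries, row sums one and window width $w$. Suppose that $\pi$ covers a set $E$ containing a line segment. Then there is a $w$-profile $u$ with $u\le0$ on the interior of $E$, and on $E$ outside a polar set. If the weights are nonnegative, then $u$ can be chosen of positive type.*

*Proof.* Put $p_0=1$ and $p_{k+1}(z)=z\sum_\ell\pi^k_\ell p_\ell(z)$. By induction, $p_k(1)=1$, $\deg p_k\le k$, and $p_k$ vanishes to order at least $k/w$ at $0$. Also $p_k\to0$ pointwise on $E$.

By Baire's theorem the $p_k$ are uniformly bounded on some segment. Bernstein's lemma [Ran95, Theorem 5.5.7] then gives $|p_k(z)|\le C^k\max\{1,|z|\}^k$ for $k\ge1$. For $|z|\le1$, the Schwarz lemma improves this to $C^k|z|^{k/w}$. Therefore

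$$v:=\limsup_{k\to\infty}\frac wk\log|p_k|\le\max\{\log|z|,w\log|z|\}+O(1).$$

Furthermore $v(1)=0$, and $v\le0$ on $E$.

The upper semicontinuous regularization $v^*$ is subharmonic and equals $v$ outside a polar set [Ran95, Theorem 3.4.3]. Since $v^*(1)\ge0$, the function $u=v^*-v^*(1)$ is as required. For nonnegative weights we have $|p_k(\bar z)|=|p_k(z)|\le p_k(|z|)$, and these relations pass to $v$ and $v^*$. ∎

## 4 Mann Iterations with a Prescribed Profile

We now construct weights from a profile. The first step is to find polynomials which a window of width $w$ can produce.

Call $P\in\mathcal P$ *$w$-realizable* if there are $T\ge1$ and numbers $c_{k\ell}\ge0$ such that the recursion

$$Y_0=1,\qquad Y_k=z\sum_{\max\{0,k-w\}\le\ell<k}c_{k\ell}Y_\ell\quad(1\le k\le T)$$

ends with $Y_T=P$. Running one recursion after another shows that products of $w$-realizable polynomials are $w$-realizable.

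**Lemma 4.1 (From polynomials to weights).** *If $P$ is $w$-realizable, then there is a block of $T$ steps of (M), with window width $w$, which leads from $y_0$ to $y_T=P(A)y_0$ for every $A$. When this block is repeated periodically, $A$ is stable if and only if $|P|<1$ on $\sigma(A)$.*

*Proof.* If $Y_k(1)>0$, put $\pi^{k-1}_\ell=c_{k\ell}Y_\ell(1)/Y_k(1)$. Otherwise $Y_k=0$, and we put $\pi^{k-1}_{k-1}=1$. Induction gives $Y_k(1)y_k=Y_k(A)y_0$, so $y_T=P(A)y_0$. Within the block we have

$$\|y_k\|\le\max\{1,\|A\|\}^T\|y_0\|.\tag{2}$$

Hence the periodic scheme is stable exactly when $P(A)^n\to0$. ∎

**Lemma 4.2 (Realizable polynomials).** *Let $q\in\mathcal P$.*

*(a) If $w\ge2$, $N\ge1$ and $\deg q\le N(w-2)+1$, then $z^Nq$ is $w$-realizable.*

*(b) If $w\ge3$, $\deg q=2w-2$ and all zeros of $q$ lie in $\Sigma$, then $z^2q$ is $w$-realizable.*

*Proof.* (a) We use every $w$-th step to carry the initial value forward, and the other steps for Horner's rule. Let $T=Nw$ and $Y_{iw}=z^i$ for $0\le i<N$. Let $k_1<\dots<k_n=T$ be the remaining indices, so that $n=N(w-1)+1$ and $k_j-k_{j-1}\le2$. Let $i_jw$ be the largest multiple of $w$ smaller than $k_j$. For $c_j\ge0$ put

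$$Y_{k_j}=z\,(Y_{k_{j-1}}+c_jY_{i_jw}),$$

omitting the first summand when $j=1$.

Then $Y_T=\sum_jc_jz^{e_j}$ with $e_j=i_j+n-j+1$. We have $e_1=N(w-1)+1$, $e_n=N$ and $e_j-e_{j+1}\in\{0,1\}$. So every exponent of $z^Nq$ occurs, and suitable $c_j$ give $Y_T=z^Nq$.

(b) The polynomial $q$ is a product of $w-1$ quadratics in $\mathcal P$. If $w$ is odd, group them into two factors of degree $w-1$ and use (a) twice with $N=1$.

If $w$ is even, write $q=pf$ with $p,f\in\mathcal P$, $\deg p=w-2$ and $f=\sum_{i=0}^wf_iz^i$. The zeros $\zeta_i$ of $f$ satisfy

$$\frac{f_1f_{w-1}}{f_0f_w}=\sum_i\operatorname{Re}(-\zeta_i^{-1})\cdot\sum_i\operatorname{Re}(-\zeta_i)\ge\frac14\sum_i|\zeta_i|^{-1}\cdot\sum_i|\zeta_i|\ge1.$$

With $\beta=f_1/f_0$ we can therefore write

$$f=(1+\beta z)(f_0+\beta^{-1}f_wz^{w-1})+\sum_{i=1}^{w-1}b_iz^i,\qquad b_i\ge0.$$

Let $Y_j=z^j$ for $j\le w-2$, so that $p$ is a nonnegative combination of $Y_0,\dots,Y_{w-2}$. Continue with

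$$\begin{aligned}
Y_{w-1}&=zp,\\
Y_w&=z(p+\beta Y_{w-1})=zp\,(1+\beta z),\\
Y_{w+1}&=z(\beta^{-1}f_wY_w+b_{w-1}Y_{w-1}),\\
Y_{w+j}&=z(Y_{w+j-1}+b_{w-j}Y_{w-1})\qquad(2\le j\le w-1),\\
Y_{2w}&=z(Y_{2w-1}+f_0Y_w).
\end{aligned}$$

No lag exceeds $w$, and expanding gives $Y_{2w}=z^2pf$. ∎

The supply of polynomials comes from the theorem of Bergweiler and Eremenko [BE15, Theorem 1]. It states that a probability measure on $\mathbb C$ is a weak limit of normalized zero counting measures of polynomials with positive coefficients if and only if it is symmetric and its logarithmic potential $V$ satisfies $V(z)\le V(|z|)$.

**Lemma 4.3 (Approximation of potentials).** *Let $U$ be a potential of positive type and mass $\lambda$. There are $q_j\in\mathcal P$ and integers $N_j\to\infty$ with $\deg q_j\le\lambda N_j$ and $N_j^{-1}\log|q_j|\to U$ in $L^1_{\rm loc}$.*

*Proof.* For $\lambda=0$ take $q_j=1$. Otherwise the quoted theorem gives $q_j\in\mathcal P$ whose normalized zero counting measures converge to the Riesz measure of $U/\lambda$. Passing to powers, we may assume that $d_j=\deg q_j\to\infty$.

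The functions $d_j^{-1}\log|q_j|$ are at most $\log^+|z|$ and vanish at $1$. They therefore form a precompact set in $L^1_{\rm loc}$ [Hör94, Theorem 3.2.12]. Every subharmonic limit point is at most $\log^+|z|$, and is nonnegative at $1$ by Hartogs' lemma. So it is a potential with the same Riesz measure as $U/\lambda$, and hence equals $U/\lambda$. Take $N_j=\lceil d_j/\lambda\rceil$. ∎

**Theorem 4.4 (The shortest window for a domain).** *Let $G\subseteq\mathbb C$ be open and connected with $0\in G$. Let $t(G)$ be the least positive integer $t$ for which some $t$-profile of positive type is nonpositive on $G$, or $\infty$ if there is none. Then*

$$t(G)\le W(G)\le t(G)+1.$$

*Proof.* The lower bound is Lemma 3.1. For the upper bound let $u$ be such a profile and put $w=t(G)+1$. Since $u(0)=-\infty$, the maximum principle gives $u<0$ on $G$.

Let $K_1\subseteq K_2\subseteq\cdots$ be compact subsets of $G$ whose interiors exhaust $G$. Apply Lemma 4.3 to $u-\log|z|$, which has mass at most $w-2$. By Hartogs' lemma and Lemma 4.2(a), there are $w$-realizable polynomials $P_j$ with $|P_j|\le\frac12$ on $K_j$. Let $T_j$ be the length of the block for $P_j$. We define the weights in stages, where stage $j$ repeats this block $jT_{j+1}$ times.

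Let $\sigma(A)\subseteq G$, and choose $j_0$ such that $\sigma(A)$ lies in the interior of $K_{j_0}$. By Cauchy's formula, any product of $n$ matrices $P_j(A)$ with $j\ge j_0$ has norm at most $C2^{-n}$. Together with (2), this bounds any solution throughout stage $j+1$, for large $j$, by

$$C'\big(2^{-j}\max\{1,\|A\|\}\big)^{T_{j+1}}.$$

This tends to zero. ∎

When there is a little room to spare, one polynomial suffices, even if the set to be covered comes arbitrarily close to $1$. Lemma 4.2(b) also makes zeros in $\Sigma$ slightly cheaper than other zeros.

**Proposition 4.5 (Periodic weights).** *Let $w\ge3$ and $u=\log|z|+U+U_\nu$. Here $U$ is a potential of positive type and mass $\lambda'$, and $\nu$ is a symmetric measure of mass $\lambda''\ge0$ with compact support in $\Sigma$. Assume that*

$$\frac{\lambda'}{w-2}+\frac{\lambda''}{w-1}<1.\tag{3}$$

*If $u\le0$ on a compact set $K\subseteq\overline{B_r(1-r)}$, where $r\ge1$, then a periodic Mann-weight sequence of window width $w$ covers $K\setminus\{1\}$.*

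*Proof.* Take $q_j$ and $N_j$ from Lemma 4.3 for $U$, and put $n_j=\lfloor\lambda''N_j/(2w-2)\rfloor$. Approximating $\nu$ by conjugate pairs of point masses gives $\tilde q_j\in\mathcal P$ of degree $(2w-2)n_j$, with zeros in $\operatorname{supp}\nu$, such that $N_j^{-1}\log|\tilde q_j|\to U_\nu$ in $L^1_{\rm loc}$.

The polynomials $P_j=z^{N_j}q_j\tilde q_j$ have degree at most $wN_j$, and Hartogs' lemma gives $\max_K|P_j|\le e^{o(N_j)}$. By (3) there is $\varepsilon>0$ with

$$(\lambda'+\varepsilon)N_j\le(w-2)(N_j-2n_j)\quad\text{for all }j.$$

For large $j$, Lemma A.1 provides $Q_j\in\mathcal P$ of degree at most $\varepsilon N_j$ with $|P_jQ_j|<1$ on $K\setminus\{1\}$. Now

$$P_jQ_j=\big(z^{2n_j}\tilde q_j\big)\big(z^{N_j-2n_j}q_jQ_j\big).$$

The first factor is a product of $n_j$ polynomials as in Lemma 4.2(b), and Lemma 4.2(a) applies to the second. Lemma 4.1 finishes the proof. ∎

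## 5 The Harmonic Measures of MARS

Call a domain *admissible* if it has the form

$$G=\{re^{i\theta}\mid|\theta|\le\pi,\ 0\le r<\rho(\theta)\},$$

where $\rho$ is even and real-analytic on $[-\pi,\pi]$, nondecreasing on $[0,\pi]$, and $\rho(0)=1$. Then $\partial G$ is a Jordan curve which is analytic except possibly at $-\rho(\pi)$. Its tangent at $1$ is vertical.

Let $g_0$ be the Green function of $G$ with pole $0$, and let $g_\infty$ be that of the exterior with pole $\infty$. We extend both by zero. The corresponding harmonic measures $\omega_0$ and $\omega_\infty$ satisfy

$$\Delta g_0=2\pi(\omega_0-\delta_0),\qquad\Delta g_\infty=2\pi\omega_\infty.$$

They have no atoms. On the analytic part of $\partial G$ they have the positive continuous densities $|\nabla g_0|/2\pi$ and $|\nabla g_\infty|/2\pi$. There we put $\kappa=|\nabla g_0|/|\nabla g_\infty|$.

**Proposition 5.1 (Profiles of admissible domains).** *Let $G$ be admissible.*

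*(a) If a $t$-profile is nonpositive on $G$, then $t\ge\kappa(1)$.*

*(b) If $\kappa\le t$, then $u=tg_\infty-g_0$ is a $t$-profile of positive type. It equals $\log|z|+U_\nu$ with $\nu=t\omega_\infty-\omega_0$, and $u(re^{i\theta})$ is nonincreasing in $\theta\in[0,\pi]$.*

*Proof.* (a) Let $v$ be the profile. A domain is non-thin at its boundary points [Ran95, Theorem 3.8.3], so $v\le0$ on $\overline G$. The subharmonic functions $v+g_0$ on $G\setminus\{0\}$ and $v-tg_\infty$ on $\mathbb C\setminus\overline G$ are bounded above. The maximum principle gives $v\le tg_\infty-g_0$ everywhere.

Put $b=|\nabla g_\infty(1)|$ and $x=\operatorname{Re}z-1$. Near $1$ we have

$$tg_\infty(z)-g_0(z)=b\big(t\max\{x,0\}+\kappa(1)\min\{x,0\}\big)+O(|z-1|^2).$$

The sub-mean value inequality on the circle $|z-1|=\varepsilon$ yields

$$0=v(1)\le\frac{\varepsilon b}{\pi}\big(t-\kappa(1)\big)+O(\varepsilon^2).$$

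Letting $\varepsilon\to0$ proves (a).

(b) The function $u-\log|z|$ is continuous and symmetric, vanishes at $1$, and has Laplacian $2\pi\nu\ge0$. It remains to prove the monotonicity, for which we use a standard reflection argument.

Let $0\le\theta_1<\theta_2\le\pi$. Let $S$ be the reflection in the line through $0$ at angle $(\theta_1+\theta_2)/2$, and let $H$ be the open half-plane bounded by this line that contains $1$. The function $v=u\circ S-u$ extends continuously to $\overline H\cup\{\infty\}$, with value zero on the line and at $\infty$.

For $z\in H$ we have $|Sz|=|z|$ and $|Sz-1|>|z-1|$. Since $\rho$ is nondecreasing, $S$ maps $H\cap\partial G$ into $\overline G$. Thus $v\le0$ on $H\cap\partial G$. On the open set $\{z\in H\mid v(z)>0\}$ the function $u$ is therefore harmonic. So $v$ is subharmonic there with boundary values zero, and the set must be empty. Evaluating $v$ at $re^{i\theta_1}$ gives the claim. ∎

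For MARS both Green functions can be written down. Let $\gamma$ be the Green function of $\mathbb C\setminus[0,1]$ with pole $\infty$. It is the real part of $\operatorname{arcosh}(2x-1)$, whose derivative is $(x^2-x)^{-1/2}$. Put

$$\Phi(z)=\frac1z\Big(\frac{z+m}{m+1}\Big)^{m+1},\qquad\psi(z)=\frac{z+m}{m+1}\Big(\frac{z+m}{(m+1)z}\Big)^{1/m},$$

using the principal root. Then $\psi$ is holomorphic off $[-m,0]$, and

$$\psi^m=\Phi,\qquad\psi(1)=1,\qquad\frac{\psi'(z)}{\psi(z)}=\frac{z-1}{z(z+m)}.\tag{4}$$

**Proposition 5.2 (The Green functions of MARS).** *The domain $\mathsf M_m$ is admissible, with $g_0=\gamma\circ\Phi$ inside and $g_\infty=\gamma\circ\psi$ outside. Along each boundary arc from $1$ to $-m$, the value $s=\psi(\zeta)$ decreases from $1$ to $0$, and*

$$\kappa(\zeta)^2=\frac{m^2s^{m-1}}{1+s+\dots+s^{m-1}}.$$

*In particular, $\kappa\le\kappa(1)=\sqrt m$.*

*Proof.* Fix $\theta\in(0,\pi)$. As $r$ grows, $\arg(re^{i\theta}+m)$ increases from $0$ to $\theta$. By the law of sines it equals $\theta/(m+1)$ at

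$$r=\rho(\theta)=m\,\frac{\sin\frac{\theta}{m+1}}{\sin\frac{m\theta}{m+1}}.\tag{5}$$

We have $\rho(0)=1$ and $\rho(\pi)=m$. For $m\ge2$ the function $\rho$ is strictly increasing on $[0,\pi]$, because $x\cot x$ decreases on $(0,\pi)$. By (1), $\mathsf M_m$ is admissible.

In the upper half-plane we have $-\pi<\Theta<m\pi$, $\arg\Phi=\Theta$ and $\arg\psi=\Theta/m$. Hence $\Phi$ is nonreal at nonreal interior points, and $\psi$ is nonreal at nonreal exterior points. On the real line, $\Phi>1$ on $(0,1)$ and $\Phi<0$ on $(-m,0)$, while $\psi>1$ on $(1,\infty)$ and $\psi<0$ on $(-\infty,-m)$. So $\Phi$ omits $[0,1]$ in the interior, and $\psi$ omits $[0,1]$ in the exterior.

At a point $\zeta$ of the open upper boundary arc we have $\Theta=0$, $|\zeta|\ge1$ and $|\zeta+m|<m+1$. Thus $s=\psi(\zeta)\in(0,1)$ and $\Phi(\zeta)=s^m$. By (4), $s$ is monotone along the arc. Since $\Phi$ has a simple pole at $0$ and $\psi$ has one at $\infty$, the compositions $\gamma\circ\Phi$ and $\gamma\circ\psi$ are the Green functions. Their gradients on the arc have lengths

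$$|\nabla g_0|=\frac{ms^{m-1}|\psi'|}{\sqrt{s^m(1-s^m)}},\qquad|\nabla g_\infty|=\frac{|\psi'|}{\sqrt{s(1-s)}}.\tag{6}$$

Dividing gives the formula for $\kappa$, which extends to $\zeta=1$ by continuity. Finally, $1+s+\dots+s^{m-1}\ge ms^{m-1}$, with equality at $s=1$. ∎

**Theorem 5.3 (The square-root law for MARS).** *For every $m\ge1$,*

$$\lceil\sqrt m\,\rceil\le W(\mathsf M_m)\le\lceil\sqrt m\,\rceil+1.$$

*The lower bound also holds for complex weights with row sums one.*

*Proof.* The lower bound follows from Lemma 3.1 and Propositions 5.1(a) and 5.2. By Propositions 5.1(b) and 5.2,

$$u_m=\sqrt m\,g_\infty-g_0=\log|z|+U_{\nu_m},\qquad\nu_m=\sqrt m\,\omega_\infty-\omega_0,\tag{7}$$

is a $\sqrt m$-profile of positive type. It is nonpositive on $\overline{\mathsf M_m}$, so Theorem 4.4 gives the upper bound. ∎

**Example 5.4 (The extra unit can be necessary).** *We have $W(\mathsf M_4)=3$.*

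*Proof.* We must exclude nonnegative weights of width $2$. Let $p_k$ be as in Lemma 3.1 and let $\operatorname{Im}z>0$. The ratios $r_k=p_k(z)/p_{k-1}(z)$ satisfy $r_1=z$, and $r_{k+1}$ is a convex combination of $z$ and $z/r_k$. By induction they are well defined and lie in the convex sector $\{b\ne0\mid0\le\arg b\le\arg z\}$. Hence $p_k$ has only real zeros, and

$$p_k(z)=z^n\prod_{i=1}^{n'}(\beta_iz+1-\beta_i),\qquad\beta_i\in\mathbb R,\quad n\ge k/2\ge n'.$$

At a nonreal point $a$, each factor in the product lies on the line through $1$ and $a$. This line has distance $\delta=|\operatorname{Im}a|/|a-1|\le1$ from the origin. So $|p_k(a)|\ge(|a|\delta)^{k/2}$ if $|a|\ge1$.

For $m=4$, formula (5) gives $\rho(\theta)=1+0.1\,\theta^2+O(\theta^4)$. Thus $a=(1+0.09\,\theta^2)e^{i\theta}$ lies in $\mathsf M_4$ for small $\theta>0$. However,

$$|a|^2=1+0.18\,\theta^2+O(\theta^4),\qquad\delta^{-2}=1+0.1681\,\theta^2+O(\theta^4).$$

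So $|a|\delta>1$ for small $\theta$, and $a$ is unstable. ∎

**Example 5.5 (Krasnoselskii discs).** Krasnoselskii iteration with constant weight $1/n$ has the region of stability $B_n(1-n)$, see [EW26, Example 4.2]. This disc is admissible, and $\kappa$ is a Poisson kernel with maximum $\kappa(1)=2n-1$. The proof of Theorem 5.3 gives $W(B_n(1-n))\in\{2n-1,2n\}$.

## 6 Removing the Extra Unit

The extra unit in Theorem 5.3 comes from Lemma 4.2(a). For large $m$, almost all the mass of $\nu_m$ lies in $\Sigma$, where Lemma 4.2(b) avoids this loss. We have to check that the remaining part still has a potential of positive type.

**Proposition 6.1 (Splitting the measure).** *There are absolute constants $r_1$ and $m_0$ with the following property. For $m\ge m_0$, let $\nu'$ be the restriction of $\nu_m$ to $\{|\zeta|\le r_1\}$ and let $\nu''=\nu_m-\nu'$. Then $\nu'$ has mass at most $3\sqrt{r_1}$, the potential $U_{\nu'}$ is of positive type, and $\nu''$ is supported in $\Sigma$.*

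*Proof.* Write $n(b)=\nu_m(\{|\zeta|\le b\})$ and put $r_0=10^7$. We will choose $r_1\ge2r_0$ and $m_0\ge r_0$. Lemma A.3 gives the assertions about mass and support. It also gives

$$n(r_0)\ge65\,n(2\pi),\qquad\int\frac{d\nu''(\zeta)}{|\zeta|}\le\int_{r_1}^\infty\frac{n(b)}{b^2}\,db\le\frac6{\sqrt{r_1}}.$$

Let $z=re^{i\theta}\ne0$ and let $D$ be the kernel of Lemma A.2. By symmetry,

$$U_{\nu'}(r)-U_{\nu'}(z)=\int D(z,\zeta)\,d\nu'(\zeta),$$

and likewise for $\nu''$. We show that this difference is nonnegative for $\nu'$.

Suppose first that $r\ge r_0$. Apply Lemma A.2(a) where $|\zeta|\le2\pi$ and Lemma A.2(b) elsewhere. Discarding the nonnegative contribution of $|\zeta|>r_0$, we obtain

$$U_{\nu'}(r)-U_{\nu'}(z)\ge\frac{2\pi}r(1-\cos\theta)\Big(\frac{n(r_0)-n(2\pi)}{16}-4n(2\pi)\Big)\ge0.$$

Now suppose that $r\le r_0$. Take $c$ and $m_0$ from Lemma A.4. Using $U_{\nu'}=u_m-\log|z|-U_{\nu''}$ and Lemma A.2(a), we get

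$$U_{\nu'}(r)-U_{\nu'}(z)\ge r(1-\cos\theta)\Big(c-\frac{24}{\sqrt{r_1}}\Big).$$

Since $c$ does not depend on $r_1$, this is nonnegative once $r_1$ is large enough. ∎

**Theorem 6.2 (The shortest window for MARS).** *There is an absolute constant $C_*$ with the following property. If $w^2\ge m+C_*$ or $(w-1)^2>m$, then a periodic Mann-weight sequence of window width $w$ covers $\mathsf M_m$. Consequently,*

$$W(\mathsf M_m)=\lceil\sqrt m\,\rceil$$

*for all but $O(\sqrt n)$ of the integers $m\le n$.*

*Proof.* We apply Proposition 4.5 to $u_m$ and $K=\overline{\mathsf M_m}$, with $r=(m+1)/2$.

If $(w-1)^2>m$, take $U=U_{\nu_m}$ and $\nu=0$. Then $\lambda'=\sqrt m-1<w-2$, so (3) holds.

Now let $C_*=\max\{m_0^2,12\sqrt{r_1}\}$ and $w^2\ge m+C_*$. If $m<m_0$, then $(w-1)^2>m$ and we are done. Otherwise take $U=U_{\nu'}$ and $\nu=\nu''$ from Proposition 6.1. Since $\lambda'+\lambda''=\sqrt m-1$, condition (3) is equivalent to $\lambda'/(w-2)<w-\sqrt m$. As $w\ge4$, this follows from

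$$\frac{\lambda'}{w-2}\le\frac{6\sqrt{r_1}}w\le\frac{C_*}{2w}<\frac{w^2-m}{w+\sqrt m}.$$

Finally, if $W(\mathsf M_m)\ne w:=\lceil\sqrt m\rceil$, then $w^2-C_*<m\le w^2$. Only $O(\sqrt n)$ integers $m\le n$ have this form. ∎

## 7 The Real Stability Interval

For real spectra the relevant zeros are negative, and no unit is lost.

**Theorem 7.1 (The longest real interval).** *Let $w\ge2$ and $R_w=\min_{\tau>0}\cosh^2(w\tau)/\sinh^2\tau$.*

*(a) If $0<R<R_w$, then a periodic Mann-weight sequence of window width $w$ covers $[-R,1)$.*

*(b) If $R>R_w$, then no weight sequence of window width $w$ covers $[-R,0]$, even if complex weights with row sums one are allowed.*

*Proof.* Let $L=[-R,-R/w^2]$. The function

$$\chi(z)=\sqrt{\frac{z+R/w^2}{z+R}}$$

maps the complement of $L$ in the Riemann sphere conformally onto the right half-plane, with $\chi(\infty)=1$ and $\chi(0)=1/w$. Put

$$V=w\log\Big|\frac{1+\chi}{1-\chi}\Big|-\log\Big|\frac{1+w\chi}{1-w\chi}\Big|,$$

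extended continuously by $0$ on $L$. Then $V=\log|z|+O(1)$ at $0$ and $V=w\log|z|+O(1)$ at $\infty$.

As a function of $\chi$, $V$ is locally the real part of a holomorphic function with derivative

$$\frac{2w}{1-\chi^2}-\frac{2w}{1-w^2\chi^2}.\tag{8}$$

This is positive for imaginary $\chi\ne0$, so $V\ge0$ near each inner point of $L$. Hence $V$ is subharmonic, the endpoints of $L$ being removable. It follows that $V-V(1)=\log|z|+U_\nu$ for a measure $\nu$ on $L$ of mass $w-1$. Since (8) is negative on $(0,1/w)$, we also have $V\le0$ on $[-R,0]$.

Next we find the sign of $V(1)$. As $R$ increases, $\chi(1)$ decreases from $1$ to $1/w$. As (8) is positive on $(1/w,1)$, the value $V(1)$ decreases strictly from $+\infty$ to $-\infty$. Write $\chi(1)=\tanh\tau$. Then $V(1)=0$ means $w\tanh\tau\tanh(w\tau)=1$, which is also the equation for the minimizer in the definition of $R_w$. At this point

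$$R=\frac{w^2(1-\tanh^2\tau)}{w^2\tanh^2\tau-1}=\frac{w^2\sinh^2(w\tau)}{\cosh^2\tau}=\frac{\cosh^2(w\tau)}{\sinh^2\tau}=R_w.$$

So $V(1)$ has the sign of $R_w-R$.

(a) Choose $q_N\in\mathcal P$ with $N(w-1)$ zeros, all in $L$, such that $N^{-1}\log|q_N|\to U_\nu$ in $L^1_{\rm loc}$. By Hartogs' lemma,

$$\limsup_{N\to\infty}\frac1N\log\max_{[-R,0]}|z^Nq_N|\le-V(1)<0.$$

For large $N$ we thus have $|z^Nq_N|<1$ on $[-R,0]$. The same holds on $[0,1)$ because $q_N\in\mathcal P$. The polynomial $z^Nq_N$ is a product of $N$ factors $zq$ with $q\in\mathcal P$ of degree $w-1$, so Lemmas 4.2(a) and 4.1 apply.

(b) Suppose that $[-R,0]$ is covered, and take $u$ from Lemma 3.1. The function $u-V$ is subharmonic and bounded above on $\mathbb C\setminus(L\cup\{0\})$. Its upper limits on the boundary are nonpositive outside a polar set. The extended maximum principle [Ran95, Theorem 3.6.9] gives $0=u(1)\le V(1)$, so $R\le R_w$. ∎

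**Remark 7.2.** The thresholds for $R$ compare as follows. The constant in the last entry is $\min_{x>0}x^{-2}\cosh^2x$.

| Weights | $w=2$ | $w=3$ | $w\to\infty$ |
|---|---|---|---|
| uniform [EW26] | $2$ | $3$ | $w$ |
| constant in time [DHK+20] | $3$ | $3+2\sqrt2$ | $\sim4w^2/\pi^2$ |
| time-dependent | $8$ | $9+6\sqrt3$ | $\sim2.2767\ldots w^2$ |

## 8 Conclusion

The uniform average uses a window whose width is essentially the square of what its region of stability requires. We have determined the least width exactly, except when $m$ is a square or lies a bounded distance below one. In those cases two values remain possible.

**Question 8.1.** *For which $m$ is $W(\mathsf M_m)=\lceil\sqrt m\rceil+1$? Does this hold for every square $m\ge4$?*

Our construction gives no bound on the period of the weights, or on the growth of the iterates within a period.

**Question 8.2.** *How long must the period be when $\mathsf M_m$ is covered with window width $\sqrt m+O(1)$?*

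## Appendix A: Auxiliary Estimates

The first lemma turns a subexponential bound into a strict inequality, at a small cost in degree.

**Lemma A.1.** *Let $r\ge1$ and let $K\subseteq\overline{B_r(1-r)}$ be compact. Let $P_j\in\mathcal P$ satisfy $\deg P_j\le wN_j$ and $\max_K|P_j|\le e^{o(N_j)}$, where $N_j\to\infty$. For every $\varepsilon>0$ and all large $j$, there is $Q_j\in\mathcal P$ with $\deg Q_j\le\varepsilon N_j$ and $|P_jQ_j|<1$ on $K\setminus\{1\}$.*

*Proof.* Put $h=|z-1|^2$ and $\Lambda(z)=1+(z-1)/(2r)$, so that $\Lambda\in\mathcal P$. On $K$ we have $h\le2r(1-\operatorname{Re}z)$. This implies

$$\log^+|z|\le h/2,\qquad\log|\Lambda|\le-h/(8r^2).$$

Fix integers $B\ge8r^2$ and $d>16w(B+1)/\varepsilon$, and let $Q=\frac12(1+z^d)\Lambda^{Bd}$. Then $\log|Q|\le-dh/2$ on $K$.

Near $1$ we need a better bound. With $\log z=x+iy$ we have

$$\log\Big|\frac{1+z^d}2\Big|=\frac{dx}2\Big(1+\frac{dx}2\Big)-\frac{d^2}8(x^2+y^2)+O(h^2).$$

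If $z\in K$ and $|x|\le2/d$, the first term is at most $d\log^+|z|\le dh/2$. Since $x^2+y^2\sim h$, there is $h_0>0$ such that $\log|Q|\le-d^2h/16$ for all $z\in K$ with $h\le h_0$.

Let $Q_j=Q^n$ with $n=\lfloor\varepsilon N_j/((B+1)d)\rfloor$. For large $j$ we have $n\ge\varepsilon N_j/(2(B+1)d)$. At points of $K$ with $0<h\le h_0$, the choice of $d$ gives

$$\log|P_jQ_j|\le\Big(\frac{wN_j}2-\frac{nd^2}{16}\Big)h<0.$$

At points of $K$ with $h>h_0$ we have $\log|P_jQ_j|\le o(N_j)-ndh_0/2$, which is negative for large $j$. ∎

The other three lemmas are used in Proposition 6.1.

**Lemma A.2.** *Let $z=re^{i\theta}$ and $\zeta=be^{i\varphi}$ with $r,b>0$. Put $x=\min\{r/b,b/r\}$ and*

$$D(z,\zeta)=\log|r-\zeta|-\tfrac12\log|z-\zeta|-\tfrac12\log|z-\bar\zeta|.$$

*(a) If $x\le\frac12$, then $|D|\le4x(1-\cos\theta)$.*

*(b) If $\zeta\in\Sigma$, then $D\ge x(1-\cos\theta)/16$.*

*Proof.* (a) Expanding the logarithms gives

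$$D=-\sum_{n\ge1}\frac{x^n}n\cos(n\varphi)(1-\cos n\theta).$$

Now use $1-\cos n\theta\le n^2(1-\cos\theta)$ and $\sum_n nx^n\le4x$.

(b) Let $X=|r-\zeta|^4$ and $X'=|z-\zeta|^2|z-\bar\zeta|^2$. A direct expansion, together with $\cos\varphi\le-\frac12$, gives

$$X-X'=4rb(1-\cos\theta)\big(rb(1+\cos\theta)-(r^2+b^2)\cos\varphi\big)\ge rb(r+b)^2(1-\cos\theta).$$

Since $X\le(r+b)^4$, we obtain

$$4D=\log\frac X{X'}\ge\frac{X-X'}X\ge\frac{x}{(1+x)^2}(1-\cos\theta)\ge\frac x4(1-\cos\theta).\qquad∎$$

**Lemma A.3.** *Every $\zeta\in\partial\mathsf M_m$ with $|\zeta|\ge2\pi$ lies in $\Sigma$. The function $n(b)=\nu_m(\{|\zeta|\le b\})$ satisfies $n(b)\le3\sqrt b$ for all $b>0$, and $n(b)\ge\sqrt b/5-1$ for $2\pi\le b\le m$.*

*Proof.* The first claim follows from $|\operatorname{Im}\zeta|\le\pi$ and $\operatorname{Re}\zeta\le1$.

Write $s=\psi(\zeta)$. Integrating (6) over both boundary arcs gives, for $0\le x\le1$,

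$$\omega_\infty(\{1-s\le x\})=\tfrac2\pi\arcsin\sqrt x\in\big[\tfrac2\pi\sqrt x,\ \sqrt x\,\big].$$

If $|\zeta|\le m/2$, then $|\zeta|\ge1$ yields

$$1-s\le-\log s=\frac{m+1}m\log\frac{m+1}{|\zeta+m|}+\frac{\log|\zeta|}m\le2\,\frac{1+|\zeta|}{m-|\zeta|}+\frac{|\zeta|}m\le\frac{9|\zeta|}m.$$

As $\nu_m\le\sqrt m\,\omega_\infty$, this proves the upper bound for $b\le m/2$. For larger $b$ it follows from $n(b)\le\sqrt m$.

For the lower bound, the circumscribed disc gives $|\zeta+m|^2\le(m+1)(m+\operatorname{Re}\zeta)$. Also $s\le|\zeta+m|/(m+1)$. For $|\zeta|\ge2\pi$ we conclude that

$$1-s\ge\frac{1-s^2}2\ge\frac{1-\operatorname{Re}\zeta}{2(m+1)}\ge\frac{|\zeta|}{8m}.$$

So for $2\pi\le b\le m$, the inequality $1-s\le b/(8m)$ implies $|\zeta|\le b$. Since $\omega_0$ has mass one, $n(b)\ge\frac2\pi\sqrt{b/8}-1\ge\sqrt b/5-1$. ∎

**Lemma A.4.** *For every $r_0>1$ there are $c>0$ and $m_0$ such that the profiles (7) satisfy*

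$$u_m(r)-u_m(re^{i\theta})\ge c\,r(1-\cos\theta)$$

*for all $m\ge m_0$, $0<r\le r_0$ and $\theta\in\mathbb R$.*

*Proof.* Away from $\partial\mathsf M_m\cup\{0\}$, the function $F=2z\,\partial u_m/\partial z$ is holomorphic, and $-\partial_\theta u_m=\operatorname{Im}F$. It is positive on $(0,1)$ and on $(1,\infty)$. By (4) and Proposition 5.2, $F^{-2}$ equals

$$I_m=\Big(1+\frac zm\Big)^2\frac{1-1/\Phi}{(z-1)^2}\quad\text{inside},\qquad E_m=\Big(1+\frac zm\Big)^2\frac{m(1-1/\psi)}{(z-1)^2}\quad\text{outside}.$$

Both expressions have a removable singularity at $1$. As $m\to\infty$ they converge locally uniformly, on $\mathbb C$ and on $\mathbb C\setminus(-\infty,0]$ respectively, to

$$\frac{1-ze^{1-z}}{(z-1)^2}=\int_0^1\tau e^{\tau(1-z)}\,d\tau,\qquad\frac{z-1-\log z}{(z-1)^2}=\int_0^1\frac{\tau\,d\tau}{1+\tau(z-1)}.$$

These limits are positive and have negative derivative on $[0,1]$ and on $[1,r_0]$, respectively.

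Hence there are $\delta,c'>0$ such that the following holds for all large $m$. The principal roots $I_m^{-1/2}$ and $E_m^{-1/2}$ are holomorphic on the $\delta$-neighborhoods of $[0,1]$ and $[1,r_0]$, respectively. They are real on the real axis, and their derivatives have real part at least $c'$. Their imaginary parts are therefore at least $c'\operatorname{Im}z$ when $\operatorname{Im}z\ge0$.

The curve $\partial\mathsf M_m$ splits the sector $\{0<r\le r_0,\ 0\le\theta\le\theta_0\}$ into an inner and an outer part. Since $B_1(0)\subseteq\mathsf M_m\subseteq\{\operatorname{Re}z<1\}$, we can choose $\theta_0>0$, independently of $m$, such that these parts lie in the two neighborhoods. Both parts are connected and meet the positive axis. So $F$ agrees on each of them with the principal root.

Thus $-\partial_\theta u_m\ge c'r\sin\theta$ in the sector, apart from at most one value of $\theta$ for each $r$. Integration proves the claim with $c'$ for $0\le\theta\le\theta_0$. By the monotonicity and symmetry in Proposition 5.1(b), it holds for all $\theta$ with $c=c'(1-\cos\theta_0)/2$. ∎
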